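\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumitem,mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nt}{N_t^\sigma}
\newcommand{\Let}{\coloneqq}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\interior}{int}

\title{How few switches can stabilize a switched linear system?}
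\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how much open-loop switching is needed to stabilize a generic continuous-time switched linear system. For almost every stabilizable finite family of matrices, in any dimension, the least number of switches up to time $t$ is zero, of order $\ln t$, or of order $t$. The case is decided by the eigenvalues of the individual systems and by one integer, the first $k$ for which the family preserves a cone of $k$-vectors. In the logarithmic case, the least switching frequency that tolerates errors of size $\eps$ in the matrices is of order $1/\ln(1/\eps)$. For almost every family we also give a necessary and sufficient condition for the existence of an exponentially stabilizing signal with prescribed switching frequency, activation fractions and transition densities. An example shows that exceptional families can need an intermediate amount of switching.
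\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In a \emph{switched linear system}, a \emph{switching signal} chooses at each time one of finitely many linear vector fields, called modes \cite{Liberzon}. A basic problem is to describe the signals under which the origin is asymptotically stable.

The best known answers limit how often the signal switches. The average dwell time theorem \cite{HM} is of this kind. It has been extended to families with some unstable modes \cite{Zhai}, and it has a converse \cite{DRT}. Kundu and Chatterjee \cite{KC} replaced its bounds on every time interval by one inequality in three asymptotic statistics: the switching frequency, the activation fractions and the transition densities. They also proposed to count switches against an arbitrary gauge $h(t)$, such as $t^p$, in place of $t$.

These conditions treat a switch as a cost, to be paid for by time spent in a Hurwitz mode. When no mode is Hurwitz, switching is the only source of stability, and the question becomes how much of it is \emph{needed}. Which gauges, and which statistics, can a stabilizing signal have? It is classical that fast switching stabilizes if some convex combination of the modes is Hurwitz, and that every open-loop stabilizable family has a periodic stabilizing signal \cite[Chapter 3]{SunGe}. Matrix inequalities give stabilizing ranges of holding times \cite{XX}. All these constructions use at least a linear number of switches. For positive systems the best decay rate over all signals is studied in \cite{GLP,Maiale}. We know of no earlier result that decides when linearly many switches are necessary, or what suffices when they are not.

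We prove the following, in every dimension and for every strongly connected graph of admissible transitions.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For almost every stabilizable family without a Hurwitz mode, the optimal gauge is $\ln t$ or $t$. Let $\kappa$ be the first $k$ for which the family preserves a nontrivial convex cone of $k$-vectors. The gauge is $\ln t$ exactly when, in some mode, the $\kappa$ rightmost eigenvalues have negative mean real part. The gap between $\ln t$ and $t$ can fail for exceptional families.
\item In the logarithmic case, the least frequency of a signal that stabilizes all families within distance $\eps$ is of order $1/\ln(1/\eps)$. The lower bound holds for every family of exponentially unstable modes, and its leading coefficient is the best possible for that class.
\item For almost every family, we give the least Lyapunov exponent among the signals with prescribed statistics. The formula mirrors the inequality of \cite{KC}, with concave functions of $\kappa$-vectors in place of quadratic functions of the state.
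\end{itemize}

We fix the setting in \S\ref{s:prelims}. The results are stated in \S\ref{s:main}, where a series of remarks discusses their scope and the origins of the methods. An example is worked out in \S\ref{s:example}, and \S\ref{s:concl} lists open questions. The proofs are in Appendices \ref{ap1} and \ref{ap2}.

\section{Preliminaries}\label{s:prelims}

Let $\P=\{1,\dots,N\}$ with $N\ge2$, and let $(\P,E)$ be a strongly connected directed graph without self-loops. A \emph{family} is a tuple $A=(A_i)_{i\in\P}$ of real $d\times d$ matrices. A \emph{signal} is a right-continuous, piecewise constant map $\sigma:[0,\infty)\to\P$ that has finitely many switches on bounded intervals, each along an edge of $E$. We write $\Phi_\sigma(t)$ for the transition matrix on $[0,t]$ of
\begin{equation}\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t).
\end{equation}
Norms are Euclidean. We put $L\Let\max_i\norm{A_i}$, and the distance between two families is $\norm{A'-A}\Let\max_i\norm{A_i'-A_i}$.

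The signal $\sigma$ is \emph{stabilizing} if \eqref{e:sys} is globally asymptotically stable, that is, if $\Phi_\sigma(t)\to0$. The family is \emph{stabilizable} if such a signal exists. The Lyapunov exponent is
\[
\chi(A,\sigma)\Let\limsup_{t\to\infty}\frac1t\ln\norm{\Phi_\sigma(t)}.
\]
We say that $\sigma$ \emph{achieves the rate} $c$ if $\chi(A,\sigma)\le c$, and that it is \emph{exponentially stabilizing} if $\chi(A,\sigma)<0$. Every stabilizing signal achieves the rate $0$.

\subsection{Properties of the family}

We use the following standard facts on compound matrices \cite{Muldowney}. A matrix $M$ induces a map $M^{(k)}$ on $\bigwedge^k\R^d$, and $(MM')^{(k)}=M^{(k)}M'^{(k)}$. The singular values of $M^{(k)}$ are the products of $k$ singular values of $M$ with distinct indices. Moreover, $(e^{tB})^{(k)}=e^{tB^{[k]}}$, where $B^{[k]}$ depends linearly on $B$. The eigenvalues of $B^{[k]}$ are the sums of $k$ eigenvalues of $B$ with distinct indices.

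All cones are closed and convex. A cone $K\subset\bigwedge^k\R^d$ is \emph{nontrivial} if it is neither $\{0\}$ nor the whole space, and \emph{proper} if it has interior points and contains no line. It is \emph{invariant} if $e^{tA_i^{[k]}}K\subset K$ for all $i\in\P$ and $t\ge0$.

\begin{definition}\label{d:index}
The \emph{cone index} $\kappa=\kappa(A)$ is the least $k\ge1$ for which $\bigwedge^k\R^d$ contains a nontrivial invariant cone. If $a_{i,1}\ge\dots\ge a_{i,d}$ are the real parts of the eigenvalues of $A_i$, we put
\[
\alpha_i\Let a_{i,1},\qquad \gamma_i\Let\frac{a_{i,1}+\dots+a_{i,\kappa}}{\kappa},\qquad
\alpha\Let\min_{i\in\P}\alpha_i,\qquad\gamma\Let\min_{i\in\P}\gamma_i .
\]
\end{definition}

Transition matrices have positive determinant, so $\kappa\le d$. Clearly $\gamma\le\alpha$.

\begin{definition}\label{d:nondeg}
The family is \emph{nondegenerate} if there is a proper invariant cone $K\subset\bigwedge^\kappa\R^d$ whose interior contains an eigenvector of each $A_i^{[\kappa]}$.
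\end{definition}

Every family with $\kappa=d$ is nondegenerate, and so is every family of irreducible Metzler matrices. In fact the property is typical:

\begin{prop}\label{p:generic}
The nondegenerate families contain an open dense subset of $(\R^{d\times d})^N$, and their complement has Lebesgue measure zero.
\end{prop}

For a nondegenerate family, fix a cone $K$ as in Definition \ref{d:nondeg}. Functions $W_i:\interior K\to(0,\infty)$, $i\in\P$, will be called \emph{Chetaev-like}, with constants $\lambda_i\in\R$ and $\mu_{ij}>0$, if they are concave, positively homogeneous of degree one, and satisfy
\begin{equation}\label{e:chetaev}
W_i\bigl(e^{tA_i^{[\kappa]}}\xi\bigr)\ge e^{\kappa\lambda_it}\,W_i(\xi),\qquad
W_j(\xi)\ge\mu_{ij}^{\kappa}\,W_i(\xi)
\end{equation}
for all $\xi\in\interior K$, $t\ge0$, $i\in\P$ and $(i,j)\in E$.

\begin{fact}\label{f:exist}
A nondegenerate family has Chetaev-like functions with $\lambda_i=\gamma_i$ for all $i$. The constants of any Chetaev-like functions satisfy $\lambda_i\le\gamma_i$.
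\end{fact}

\subsection{Properties of switching signals}

Let $\Nt$ be the number of switches of $\sigma$ on $(0,t]$. Let $n_{ij}(t)$ be the number of those from $i$ to $j$, and let $T_i(t)$ be the time spent in mode $i$ up to $t$. We say that $\sigma$ \emph{has statistics} $(\eta,q)$ if
\[
T_i(t)/t\to\eta_i\quad(i\in\P),\qquad n_{ij}(t)/t\to q_{ij}\quad((i,j)\in E).
\]
In the terms of \cite{KC} with $h(t)=t$, the activation fractions are $\eta_i$, the frequency is $\nu=\sum q_{ij}$, and the transition densities are $\rho_{ij}=q_{ij}/\nu$ when $\nu>0$. A pair $(\eta,q)$ is \emph{admissible} if $\eta$ is a probability vector, $q\ge0$, and $\sum_jq_{ij}=\sum_jq_{ji}$ for every $i$. Every limit point of $(T(t)/t,n(t)/t)$ as $t\to\infty$ is admissible.

\begin{fact}\label{f:lower}
Given Chetaev-like functions, there is a constant $C$ such that, for every signal and every $t\ge0$,
\begin{equation}\label{e:lower}
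\ln\norm{\Phi_\sigma(t)}\ge\sum_{i\in\P}\lambda_iT_i(t)+\sum_{(i,j)\in E}n_{ij}(t)\ln\mu_{ij}-C .
\end{equation}
\end{fact}

Finally, the least frequency at which one signal achieves the rate $c$ for all families within distance $\eps$ of $A$ is
\[
\nu^*(c,\eps)\Let\inf\Bigl\{\limsup_{t\to\infty}\frac{\Nt}{t}\ :\ \chi(A',\sigma)\le c\text{ whenever }\norm{A'-A}\le\eps\Bigr\},
\]
with $\inf\emptyset=+\infty$.

\section{Main results}\label{s:main}

\begin{theorem}\label{t:main}
For every family $A$ there is a constant $C\ge2$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $c\ge\alpha$, then a constant signal achieves the rate $c$.
\item If $\gamma<c<\alpha$, then some signal with a positive dwell time and $\Nt=O(\ln t)$ achieves the rate $c$. Every signal that achieves this rate has $\liminf_{t\to\infty}\Nt/\ln t>0$. Moreover, there is a constant $C_c$ such that, for all small $\eps>0$,
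\begin{equation}\label{e:loglaw}
\frac{\alpha-c}{\ln(C/\eps)}\le\nu^*(c,\eps)\le\frac{C_c}{\ln(1/\eps)} .
\end{equation}
\item If $c<\gamma$ and $A$ is nondegenerate, then every signal that achieves the rate $c$ has
\[
\liminf_{t\to\infty}\frac{\Nt}{t}\ge\frac{\gamma-c}{C}.
\]
\end{enumerate}
\end{theorem}

Call $h$ an \emph{optimal gauge} if some stabilizing signal has $\Nt=O(h(t))$ and every stabilizing signal has $\liminf_{t\to\infty}\Nt/h(t)>0$.

\begin{cor}\label{c:tri}
Outside a nowhere dense set of measure zero, every stabilizable family satisfies exactly one of the following.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $\alpha<0$, and no switching is needed.
\item $\gamma<0<\alpha$, and $\ln t$ is an optimal gauge. The least frequency of a signal that stabilizes all families within distance $\eps$ is of order $1/\ln(1/\eps)$ as $\eps\to0$.
\item $\gamma>0$, and $t$ is an optimal gauge.
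\end{itemize}
\end{cor}

The next theorem says exactly which statistics are compatible with a given rate. For a nondegenerate family and an admissible pair $(\eta,q)$, define
\begin{equation}\label{e:beta}
\beta(\eta,q)\Let\sup\Bigl\{\sum_{i\in\P}\eta_i\lambda_i+\sum_{(i,j)\in E}q_{ij}\ln\mu_{ij}\Bigr\},
\end{equation}
where the supremum runs over the constants of all Chetaev-like functions.

\begin{theorem}\label{t:stat}
Let $A$ be nondegenerate and let $(\eta,q)$ be admissible. Then
\[
\min\bigl\{\chi(A,\sigma):\sigma\text{ has statistics }(\eta,q)\bigr\}=\beta(\eta,q).
\]
In particular, an exponentially stabilizing signal with these statistics exists if and only if $\beta(\eta,q)<0$. Furthermore, $\beta(\eta,0)=\sum_i\eta_i\gamma_i$, and for every $c\in\R$,
\begin{equation}\label{e:limit}
\lim_{\eps\downarrow0}\nu^*(c,\eps)=\inf\Bigl\{\sum_{(i,j)\in E}q_{ij}:(\eta,q)\text{ admissible},\ \beta(\eta,q)<c\Bigr\}.
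\end{equation}
\end{theorem}

The lower bound in \eqref{e:loglaw} comes from an inequality that needs no hypothesis on the family.

\begin{prop}\label{p:robust}
For every family $A$ there is a constant $C\ge2$ such that, for every signal $\sigma$ and every $0<\eps\le1$,
\[
\sup_{\norm{A'-A}\le\eps}\chi(A',\sigma)\ge\limsup_{t\to\infty}\Bigl(\sum_{i\in\P}\alpha_i\frac{T_i(t)}t-\frac{\Nt}{t}\ln\frac C\eps\Bigr).
\]
\end{prop}

The exceptional set in Corollary \ref{c:tri} cannot be removed, however the thresholds are defined.

\begin{prop}\label{p:inter}
There is a family of three $7\times7$ matrices, with all transitions admissible, that has an exponentially stabilizing signal with $\Nt=o(t)$ but no stabilizing signal with $\Nt=o(t/\ln t)$.
\end{prop}

\begin{remark}
The criterion of \cite{KC} bounds $\ln\norm{\Phi_\sigma(t)}$ from above by a linear function of the counts $T_i(t)$ and $n_{ij}(t)$. It is sufficient for \emph{all} signals with given statistics to be stabilizing. Theorem \ref{t:stat} shows that the lower bounds \eqref{e:lower} of the same form are the only obstructions to the \emph{existence} of an exponentially stabilizing signal with those statistics. To obtain all the obstructions, one has to follow $\kappa$-dimensional volumes in place of states.
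\end{remark}

\begin{remark}
If $\kappa=1$, then $\gamma=\alpha$, and for a nondegenerate family sublinear switching gains nothing over the best single mode. If $\kappa=d$, then $\gamma=\min_i\operatorname{tr}A_i/d$. By Liouville's formula such a family is stabilizable only if some trace is negative, and in that case $O(\ln t)$ switches suffice. The same trace condition governs stabilization by noise \cite{ACW}.
\end{remark}

\begin{remark}\label{r:sharp}
Proposition \ref{p:robust} says that a switch can robustly cancel a growth factor of at most $C/\eps$. In this respect it resembles the data-rate theorem \cite{NFZE}. It also shows that the signals with $O(\ln t)$ switches in Theorem \ref{t:main} require exact knowledge of the matrices.

The coefficient of $\ln(1/\eps)$ cannot be lowered. Take $A_1=\diag(1,-2)$ and $A_2=\diag(-2,1)$, and alternate the modes with a holding time $T\le\ln(1/\eps)$. For a family within distance $\eps$, the eigenvalues and eigenvectors move by $O(\eps)$. The monodromy matrix therefore has trace $O(e^{-T}+\eps^2e^{2T})$ and determinant $O(e^{-2T})$. It is Schur stable for a suitable $T=\ln(1/\eps)-O(1)$. Hence $\nu^*(0,\eps)\sim1/\ln(1/\eps)$, which matches the lower bound.
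\end{remark}

\begin{remark}
Several ingredients have precedents. Averaging two neighbouring Lyapunov exponents by sending a fast direction to a slow one is the method of Bochi and Viana \cite{BV}, which goes back to Ma\~n\'e. Bochi and Morris \cite{BM} used it to express the effect of small perturbations on the lower spectral radius through the first exterior power with a dominated splitting. Their formula is the closest relative of $\gamma$. In those works the matrices are perturbed. Here they are fixed, and the system performs the exchange itself, exactly and with a bounded number of switches.

The link between invariant cones and the controllability of bilinear systems is developed in \cite{RSS,CCSV}. Concave Lyapunov functions for positive systems are the antinorms of \cite{GLP}. Scaling the control range, as in our proof of Proposition \ref{p:generic}, is a device of Colonius and Kliemann \cite{CK}. Proposition \ref{p:robust} adapts the proof of the Bernstein--Walsh inequality \cite{Ransford}.
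\end{remark}

\section{Numerical example}\label{s:example}

In the following example, one sign decides between the gauges $t$ and $\ln t$.

\subsection{The systems}
Let $N=d=2$ and
\[
A_1=\pmat{1/2&0\\0&-2},\qquad A_2^\pm=\pmat{-2&1/2\\ \pm1/2&1}.
\]
All three matrices are saddles, and $\alpha=1/2$ for both families. Both sums $A_1+A_2^\pm$ are Hurwitz, so fast switching stabilizes both families.

The pair $(A_1,A_2^+)$ preserves the cone $\{x_1\ge0,\ x_1+10x_2\ge0\}$, whose interior contains a dominant eigenvector of each mode. This pair is nondegenerate, with $\kappa=1$ and $\gamma=1/2$. Its optimal gauge is $t$.

For $(A_1,A_2^-)$, the upper left entry of $e^{sA_2^-}$ is
\[
g(s)=e^{-s/2}\Bigl(\cosh\sqrt2s-\frac{3}{2\sqrt2}\sinh\sqrt2s\Bigr).
\]
It changes sign at $s_0=\ln(3+2\sqrt2)/\sqrt2\approx1.246$. The two modes have no common eigenvector, so a nontrivial invariant cone in $\R^2$ would be proper. We could then choose $f$ in the cone and $y$ in its dual with $f_1y_1\ne0$. But $e^{-T}\ip{y}{e^{TA_1}e^{sA_2^-}e^{TA_1}f}\to f_1y_1g(s)$ as $T\to\infty$, and the limit is negative for some $s$. Hence $\kappa=2$ and $\gamma=-3/4$, and the optimal gauge is $\ln t$. We now consider this second pair.

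\subsection{The switching signal}
For $j=0,1,2,\dots$, hold mode $1$ for time $2^j$, then mode $2$ for time $s_0$, and then mode $1$ again for time $2^j$. This signal makes $40$ switches up to time $2\cdot10^6$.

\subsection{The verification}
Since $g(s_0)=0$, block $j$ has a transition matrix of norm $O(e^{-3\cdot2^j/2})$. Its initial segments have transition matrices of norm $O(e^{2^j/2})$. During block $j$ we therefore have $\ln\norm{\Phi_\sigma(t)}\le-2^j+O(j)$ and $t\le4\cdot2^j+O(j)$. Thus $\chi\le-1/4$.

For this pair the constant in \eqref{e:loglaw} can be found exactly when $c=0$. Alternate a time $T\le2\ln(1/\eps)$ in mode $1$ with the time $s_0$ in mode $2$. For families within distance $\eps$, the monodromy matrix has trace $O(\eps e^{T/2}+e^{-2T})$ and determinant $O(e^{-3T/2})$. So a suitable $T=2\ln(1/\eps)-O(1)$ stabilizes all of them.

Conversely, replace the lower left entry of $A_1$ by $z$. Each exponential of this mode is affine in $z$, so $\Phi_\sigma(t)$ has degree at most $\Nt/2+1$ in $z$. The two modes share their dominant eigenvector when $z=\frac52(3+2\sqrt2)<15$. The proof of Proposition \ref{p:robust}, applied with $z=\eps(\zeta+\zeta^{-1})/2$, gives $\nu^*(0,\eps)\ge1/\ln(30/\eps)$. Therefore
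\[
\lim_{\eps\downarrow0}\nu^*(0,\eps)\ln(1/\eps)=1=2\alpha .
\]

\section{Concluding remarks}\label{s:concl}

For a generic family, two thresholds $\gamma\le\alpha$ separate the rates that need no switching, those that need logarithmically many switches, and those that need at least linearly many. We have not treated the boundary rate $c=\gamma<\alpha$. Nor have we determined the best constant $C_c$ in general, or given an algorithm for the cone index. In view of Proposition \ref{p:inter}, it would also be interesting to know which optimal gauges occur among degenerate families.

\appendix

\section{}\label{ap1}

Here we prove the statements of \S\ref{s:prelims}. Let $S$ be the semigroup generated by the matrices $e^{tA_i}$, $t\ge0$, $i\in\P$. We begin with two observations.

First, $\bigwedge^k\R^d$ contains a nontrivial invariant cone if and only if there are nonzero $f,y\in\bigwedge^k\R^d$ with
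\begin{equation}\label{e:sign}
\ip{y}{M^{(k)}f}\ge0\quad\text{for all }M\in S .
\end{equation}
Given a cone, take $f$ in it and $y$ in its dual. Given $f$ and $y$, take the cone generated by the vectors $M^{(k)}f$.

Second, let $K$ be a proper cone, and fix $y$ with $\ip yz\ge\norm z$ for all $z\in K$. If the closed ball of radius $r$ about $\xi$ lies in $K$, then
\begin{equation}\label{e:cone}
\ip{y}{G\xi}\ge r\norm G\quad\text{for every linear map $G$ with }GK\subset K .
\end{equation}
Indeed, for a unit vector $e$ we have $2r\norm{Ge}\le\norm{G(\xi+re)}+\norm{G(\xi-re)}\le2\ip y{G\xi}$.

\begin{proof}[Proof of Proposition \ref{p:generic}]
\textsf{Step 1.} Let $\mathcal G$ be the set of families such that, for all $i\ne j$:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item every $A_i^{[k]}$, $1\le k\le d$, has simple eigenvalues;
\item the matrix of $A_j$ in a complex eigenbasis of $A_i$ has no zero off-diagonal entry.
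\end{itemize}
The first condition excludes the zero set of a nonzero polynomial. For fixed $A_i$, the second excludes finitely many proper subspaces of matrices $A_j$. Eigenprojections of simple eigenvalues vary continuously, so $\mathcal G$ is open and has full measure.

Let $A\in\mathcal G$. Let $e_1,\dots,e_d$ be an eigenbasis of $A_i$, with eigenvalues $z_1,\dots,z_d$, and write $e_I$ for the wedge product of the $e_p$ with $p\in I$. A subspace of $\bigwedge^k\mathbb C^d$ that is invariant under $A_i^{[k]}$ is spanned by some of the $e_I$. The vector $A_j^{[k]}e_I$ has a nonzero component along each $e_{I'}$ for which $I'$ differs from $I$ by one exchange. Hence the matrices $A_l^{[k]}$, $l\in\P$, have no common nontrivial invariant subspace. Applying this to $K\cap(-K)$ and $K-K$, we see that every nontrivial invariant cone $K$ is proper.

\textsf{Step 2.} Put $\bar A\Let N^{-1}\sum_iA_i$ and $A_i^s\Let\bar A+s(A_i-\bar A)$ for $s>0$. By the Lie product formula, a cone that is invariant for a family is also invariant under the flow of every convex combination of its modes. The convex hull of the modes of $A^s$ increases with $s$, so $\kappa(A^s)$ is nondecreasing in $s$.

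Consider the set
\[
\mathcal B\Let\{A:\kappa(A^s)>\kappa(A)\text{ for all }s>1\}.
\]
By \eqref{e:sign} with unit vectors $f,y$ and by compactness, the sets $\{\kappa\le k\}$ are closed. Therefore $\mathcal B$ is a Borel set, since it suffices to test $s=1+1/n$. It is contained in the union of the boundaries of these closed sets, so it is nowhere dense. It meets each ray $\{A^s:s>0\}$ in at most $d-1$ points. By Fubini's theorem, with polar coordinates for $(A_i-\bar A)_{i\in\P}$, it has measure zero.

\textsf{Step 3.} It remains to show that every $A\in\mathcal G\setminus\mathcal B$ is nondegenerate. We may assume that $k\Let\kappa(A)<d$. Choose $s>1$ with $\kappa(A^s)=k$, and a nontrivial cone $K\subset\bigwedge^k\R^d$ that is invariant for $A^s$. It is also invariant for $A$, so it is proper by Step 1.

Fix $i$, choose $j\ne i$, and put $B\Let A_j-A_i=s^{-1}(A_j^s-A_i^s)$. The matrix $A_i=s^{-1}A_i^s+(1-s^{-1})\bar A$ is a convex combination of the modes of $A^s$ with positive weights. So $K$ is invariant under the flow of $A_i+uB$ for all sufficiently small $u$, of either sign.

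For large $r$, the invertible map $(rI-A_i^{[k]})^{-1}=\int_0^\infty e^{-rt}e^{tA_i^{[k]}}dt$ preserves $K$. Brouwer's theorem, applied on a compact base of $K$, gives an eigenvector $f\in K$ of $A_i^{[k]}$. We show that $f\in\interior K$.

The vector $f$ is real and is a multiple of some $e_I$. Hence it is the wedge product of a basis of a real $A_i$-invariant subspace $V$, which has a real invariant complement $V'$. For $X\in\operatorname{Hom}(V,V')$, extended by zero on $V'$, put $f(X)\Let(I+X)^{(k)}f$. The system $\dot x=(A_i+u(t)B)x$ moves the graphs of such maps by a Riccati equation. Its linearization at $X=0$, $u=0$ is
\begin{equation}\label{e:ric}
\dot X=(A_i|_{V'})X-X(A_i|_V)+uB_{21},
\end{equation}
where $B_{21}:V\to V'$ is the corresponding block of $B$. The eigenvalues of the drift are $z_q-z_p$ with $p\in I$ and $q\notin I$. They are distinct, because $A_i^{[k]}$ has simple eigenvalues. The component of $B_{21}$ along each eigenvector of the drift is an off-diagonal entry of $A_j$, so it is nonzero. Thus \eqref{e:ric} is controllable.

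Choose piecewise constant controls on $[0,1]$ whose endpoints under \eqref{e:ric}, starting from $0$, form a basis. By the inverse function theorem, their small linear combinations steer the Riccati equation from $0$ to every small $X$. The corresponding flow maps $f$ to a positive multiple of $f(X)$. Hence $f(X)\in K$ for all small $X$.

If $f$ were on the boundary of $K$, some $y\ne0$ in the dual cone would satisfy $\ip yf=0$. The polynomial $X\mapsto\ip y{f(X)}$ is affine in each entry of $X$, so it is harmonic. It has the local minimum $0$ at $X=0$, so it vanishes identically. The vectors $f(X)$ span $\bigwedge^k\R^d$, and therefore $y=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Facts \ref{f:exist} and \ref{f:lower}]
Let $f_i\in\interior K$ be an eigenvector of $A_i^{[\kappa]}$, with eigenvalue $z$. By \eqref{e:cone}, $\norm{e^{tA_i^{[\kappa]}}}=O(e^{zt})$. So $z$ is the spectral abscissa of $A_i^{[\kappa]}$, which is $\kappa\gamma_i$. The functions
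\[
W_i(\xi)\Let\max\{r:\xi-rf_i\in K\}
\]
are finite, concave, homogeneous and positive on $\interior K$. They satisfy \eqref{e:chetaev} with $\lambda_i=\gamma_i$ and $\mu_{ij}^\kappa=W_j(f_i)$.

Now take any Chetaev-like functions. A concave homogeneous function lies below a linear one, so $W_i(\xi)\le C_0\norm\xi$ for some $C_0$. The first inequality in \eqref{e:chetaev} then gives $\lambda_i\le\gamma_i$. For a fixed $\xi\in\interior K$, iteration of \eqref{e:chetaev} along $\sigma$ gives
\[
C_0\norm{\Phi_\sigma(t)}^\kappa\norm\xi\ge W_{\sigma(t)}\bigl(\Phi_\sigma(t)^{(\kappa)}\xi\bigr)\ge W_{\sigma(0)}(\xi)\prod_{i}e^{\kappa\lambda_iT_i(t)}\prod_{(i,j)}\mu_{ij}^{\kappa n_{ij}(t)},
\]
which implies \eqref{e:lower}.
\end{proof}

\section{}\label{ap2}

Here we prove the statements of \S\ref{s:main}. A \emph{word} $w$ is a finite sequence of stays $(i_1,s_1),\dots,(i_m,s_m)$ with $s_l>0$ and $(i_l,i_{l+1})\in E$. We write $\abs w$ for its duration, $\Phi_w$ for its transition matrix, and $T(w)$, $n(w)$ for its activation times and transition counts. Its \emph{statistics} are $(T(w),n(w))/\abs w$.

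A word is a \emph{loop at $b$} if it starts and ends in mode $b$. Loops at $b$ can be concatenated by merging adjacent stays, and $T$ and $n$ are then additive. Since the graph is strongly connected and stays may be arbitrarily short, the transition matrices of the loops at $b$ are dense in $S$.

\begin{lemma}\label{l:conn}
For every family and every $b\in\P$ there is a set of loops at $b$, called \emph{connectors}, with the following properties. Their durations and numbers of switches are bounded above, and their holding times are bounded away from zero. For all $1\le k<\kappa$ and all unit vectors $f,y\in\bigwedge^k\R^d$, some connector $g$ satisfies $\ip y{\Phi_g^{(k)}f}=0$.
\end{lemma}

\begin{proof}
Since $k<\kappa$, condition \eqref{e:sign} fails for both $(f,y)$ and $(f,-y)$. So there are loops $g^+$ and $g^-$ at $b$ on which $\ip y{\Phi_g^{(k)}f}$ is positive and negative, respectively. Multiply the holding times of $g^+$ by $\theta$ and those of $g^-$ by $1-\theta$, and concatenate the results to get a loop $g_\theta$. For a small $\theta_0>0$, the pairing is negative at $\theta=\theta_0$ and positive at $\theta=1-\theta_0$. These two signs persist for all nearby pairs $(f,y)$. For each such pair, the pairing vanishes at some $\theta\in[\theta_0,1-\theta_0]$. Finitely many of these neighbourhoods cover the product of the unit spheres, for each $k$.
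\end{proof}

The next lemma converts decay of $\kappa$-dimensional volume into decay of the norm. The number of connectors that it uses does not depend on the length of the loop.

\begin{lemma}\label{l:bal}
For every family, every $b\in\P$ and every $\delta>0$, there are an integer $m$ and a constant $C$ with the following property. For every loop $w$ at $b$ there is a loop $\tilde w$, made of $m$ copies of $w$ separated by $m-1$ connectors, such that
\[
\ln\norm{\Phi_{\tilde w}}\le m\Bigl(\frac1\kappa\ln\norm{\Phi_w^{(\kappa)}}+\delta\abs w\Bigr)+C .
\]
\end{lemma}

\begin{proof}
If $\kappa=1$, take $\tilde w=w$. Assume $\kappa\ge2$, and write $s_j(M)\Let\ln\norm{M^{(j)}}$, with $s_0\Let0$.

\textsf{Step 1.} Let $M$ be invertible and let $1\le k<\kappa$. The singular value decomposition gives unit vectors $f,y$ with
\[
M^{(k)}=e^{s_k(M)}fy^\top+R,\qquad\norm R=e^{s_{k-1}(M)+s_{k+1}(M)-s_k(M)}\le e^{s_k(M)}.
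\]
Choose a connector $g$ with $\ip y{\Phi_g^{(k)}f}=0$, and put $M'\Let M\Phi_gM$. In the expansion of $M'^{(k)}$, the term without $R$ vanishes. Each of the other three terms has norm at most $\norm{\Phi_g^{(k)}}e^{s_k(M)}\norm R$. Hence there is a constant $C_0\ge0$, independent of $M$ and $k$, such that
\begin{equation}\label{e:double}
\begin{aligned}
s_k(M')&\le s_{k-1}(M)+s_{k+1}(M)+C_0,\\
s_j(M')&\le2s_j(M)+C_0\qquad(0\le j\le\kappa).
\end{aligned}
\end{equation}
We call the passage from $M$ to $M'$ a \emph{doubling at $k$}.

\textsf{Step 2.} Start from $M_0\Let\Phi_w$, and perform doublings at $k=1,\dots,\kappa-1$ in cyclic order. After $n$ doublings, $M_n$ is the transition matrix of $2^n$ copies of $w$ separated by connectors. Put $a\Let s_\kappa(M_0)/\kappa$ and
\[
u_j(n)\Let2^{-n}s_j(M_n)-ja-C_0(1-2^{-n}),\qquad0\le j\le\kappa .
\]
By \eqref{e:double}, each $u_j(n)$ is nonincreasing in $n$, and a doubling at $k$ gives
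\[
u_k(n+1)\le\tfrac12\bigl(u_{k-1}(n)+u_{k+1}(n)\bigr).
\]
Suppose that, for some $D\ge0$, we have $u_j\le Dj(\kappa-j)$ for all $j$ at the start of a cycle. The doubling at $k$ in that cycle then yields
\[
u_k\le D\bigl(k(\kappa-k)-1\bigr)\le D(1-\kappa^{-2})\,k(\kappa-k).
\]
So each cycle multiplies the bound $D$ by $1-\kappa^{-2}$. Since $\abs{s_j(M_0)}\le jL\abs w$ and $u_\kappa(0)=0$, we may start with $D=2L\abs w$. Choose $r$ with $2L\kappa(1-\kappa^{-2})^r\le\delta$. After $r$ cycles we have $u_1\le\delta\abs w$. This is the assertion, with $m=2^{r(\kappa-1)}$ and $C=mC_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:robust}]
We join a circle of real families close to $A$ to a complex family in which no cancellation can occur.

Let $v_i\in\mathbb C^d$ be an eigenvector of $A_i$ for an eigenvalue with real part $\alpha_i$. Choose a real vector $y$ with $y^\top v_i\ne0$ for all $i$, and normalize the $v_i$ so that $y^\top v_i=1$. For $r\ge2$ and $\zeta\in\mathbb C\setminus\{0\}$, put
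\[
u_i(\zeta)\Let\frac{\zeta+\zeta^{-1}}{r+r^{-1}}\operatorname{Re}(v_1-v_i)+\sqrt{-1}\,\frac{\zeta-\zeta^{-1}}{r-r^{-1}}\operatorname{Im}(v_1-v_i),
\]
and
\[
U_i(\zeta)\Let I+u_i(\zeta)y^\top,\qquad A_i(\zeta)\Let U_i(\zeta)A_iU_i(\zeta)^{-1}.
\]
Since $y^\top u_i=0$, we have $U_i^{-1}=I-u_iy^\top$ and $U_j^{-1}U_i=I+(u_i-u_j)y^\top$. Let $\Phi_\zeta(t)$ be the transition matrix of $A(\zeta)$ along $\sigma$. The construction has three properties.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item For $\abs\zeta=1$ the family $A(\zeta)$ is real, and $\norm{A(\zeta)-A}\le C/r$ with $C\ge2$ depending only on $A$. We take $r=C/\eps$.
\item The matrix $\Phi_\zeta(t)$ is a Laurent polynomial in $\zeta$ with exponents between $-\Nt-2$ and $\Nt+2$. Indeed, each switch contributes one factor $U_j^{-1}U_i$, and each end of the product contributes one more factor.
\item We have $U_i(r)v_i=v_1$ for all $i$. So $v_1$ is a common eigenvector of the matrices $A_i(r)$, and $\ln\norm{\Phi_r(t)}\ge\sum_i\alpha_iT_i(t)$.
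\end{itemize}
The function $\ln\norm{\zeta^{-\Nt-2}\Phi_\zeta(t)}$ is subharmonic outside the unit disc, including at infinity. Let $P$ be the harmonic measure of the unit circle seen from $r$. It is a probability measure that does not depend on $t$, and
\[
\sum_i\alpha_iT_i(t)-(\Nt+2)\ln r\le\int_{\abs\zeta=1}\ln\norm{\Phi_\zeta(t)}\,dP(\zeta).
\]
Divide by $t$. The integrand is then at most $L+1$. By Fatou's lemma, the upper limit of the right-hand side is at most $\int\chi(A(\zeta),\sigma)\,dP(\zeta)$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (i) is immediate. For (iii), Facts \ref{f:exist} and \ref{f:lower} give $\ln\norm{\Phi_\sigma(t)}\ge\gamma t-C(\Nt+1)$, with $C$ independent of $\sigma$. The lower bound in \eqref{e:loglaw} follows from Proposition \ref{p:robust}. We now prove the rest of (ii).

\textsf{Step 1: necessity of $\ln t$.} Let $\sigma$ achieve the rate $c$, and let $c<c'<\alpha$. Then $\ln\norm{\Phi_\sigma(t)}\le c't+C'$ for all $t\ge0$ and some $C'$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the switching instants. If there is no switch in $(\tau_n,t)$, then $\ln\norm{\Phi_\sigma(t)}\ge\alpha(t-\tau_n)-L\tau_n$. It follows that $\tau_{n+1}$ exists and
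\[
(\alpha-c')\tau_{n+1}\le(\alpha+L)\tau_n+C'.
\]
So $\tau_n$ grows at most geometrically, and $\liminf\Nt/\ln t>0$.

\textsf{Step 2: long loops with few switches.} Choose $b$ with $\gamma_b=\gamma$. Choose $\delta>0$ and $c_1$ with $\gamma+2\delta<c_1<c$. For large $T$ we have $\ln\norm{(e^{TA_b})^{(\kappa)}}\le\kappa(\gamma+\delta)T$. Apply Lemma \ref{l:bal} to the single stay $(b,T)$. This gives constants $m,n_0,T_0,C_1$ and, for each $T\ge T_0$, a loop $w_T$ at $b$ with at most $n_0$ switches such that
\begin{equation}\label{e:wT}
mT\le\abs{w_T}\le mT+C_1,\qquad\ln\norm{\Phi_{w_T}}\le c_1\abs{w_T}.
\end{equation}
The holding times of all these loops are bounded away from zero.

\textsf{Step 3: sufficiency of $\ln t$.} Let $\theta>0$, and let $\sigma$ be the concatenation of the loops $w_T$ with $T=T_0(1+\theta)^j$, $j=0,1,\dots$. Let $t_j$ be the starting time of loop $j$. By \eqref{e:wT}, $t_{j+1}/t_j\to1+\theta$, and hence $\Nt=O(\ln t)$. For $t_j\le t\le t_{j+1}$,
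\[
\ln\norm{\Phi_\sigma(t)}\le c_1t_j+L(t-t_j)\le c_1t+(L+\abs{c_1})(t_{j+1}-t_j).
\]
Thus $\chi(A,\sigma)\le c_1+(L+\abs{c_1})\theta$, which is less than $c$ for small $\theta$.

\textsf{Step 4: the upper bound in \eqref{e:loglaw}.} Put $p_\eps\Let\ln(1/\eps)/(L+2+\abs{c_1})$ and $T\Let p_\eps/(2m)$. For small $\eps$, the duration $p\Let\abs{w_T}$ lies in $[p_\eps/2,p_\eps]$. Let $\Phi'$ be the transition matrix of $w_T$ for a family within distance $\eps$ of $A$. Comparison of the Peano--Baker series gives
\[
\norm{\Phi'-\Phi_{w_T}}\le e^{(L+\eps)p}-e^{Lp}\le\eps e^{(L+2)p}\le e^{c_1p}.
\]
Hence $\norm{\Phi'}\le2e^{c_1p}\le e^{cp}$ for small $\eps$. The periodic repetition of $w_T$ therefore achieves the rate $c$ for all these families, and its frequency is at most $2n_0/p_\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tri}]
The families for which some sum $a_{i,1}+\dots+a_{i,k}$ vanishes form a closed set. This set meets each line $\{(A_i+sI)_{i\in\P}:s\in\R\}$ in finitely many points, so it is null and nowhere dense. Discard it, together with the degenerate families, using Proposition \ref{p:generic}. For the remaining families, $\alpha$ and $\gamma$ are nonzero.

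The case $\alpha<0$ is clear. If $\gamma<0<\alpha$, use Theorem \ref{t:main}(ii), with $c=\gamma/2$ for the upper bounds and $c=0$ for the lower bounds. If $\gamma>0$, then (iii) shows that every stabilizing signal has positive lower frequency. Conversely, a long initial segment of a stabilizing signal has an arbitrarily small transition matrix. Adding a prefix and a suffix from a fixed finite list turns it into a loop with $\norm{\Phi_w}<1$. The periodic repetition of this loop is stabilizing and has $\Nt=O(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
By Fact \ref{f:lower}, every signal with statistics $(\eta,q)$ has $\chi(A,\sigma)\ge\beta\Let\beta(\eta,q)$. The formula for $\beta(\eta,0)$ follows from Fact \ref{f:exist}. All loops below are at mode $1$.

\textsf{Step 1: $\beta$ is finite.} Write $q$ as a nonnegative combination of directed cycles, with weights $q_Z$. For large $t$, form a closed walk that runs $\lfloor tq_Z\rfloor$ times around each cycle $Z$. With boundedly many additional edges it can be made to start at $1$ and to visit every mode. Share the time $\eta_it+1$ among its visits to $i$. The statistics of the resulting loops tend to $(\eta,q)$. Since $\ln\norm{\Phi_w}\le L\abs w$, Fact \ref{f:lower} gives $\beta\le L$. Fact \ref{f:exist} gives $\beta>-\infty$.

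\textsf{Step 2: duality.} Let $\mathcal Z$ be the closure of the set of triples $(\eta',q',z)$ for which some loop $w$ has statistics $(\eta',q')$ and
\[
z\ge\frac1{\kappa\abs w}\ln\norm{\Phi_w^{(\kappa)}}.
\]
Concatenating powers of two loops shows that $\mathcal Z$ is convex. We claim that $(\eta,q,\beta)\in\mathcal Z$.

Suppose not. By separation, there are $\theta\ge0$ and a linear form $\ell$ with
\[
\theta z\ge\ell(\eta',q')\ \text{ on }\mathcal Z,\qquad\theta\beta<\ell(\eta,q).
\]
Here the constant term has been absorbed into $\ell$ by means of $\sum_i\eta'_i=1$. Adding a small multiple of the inequality $z\ge-L\sum_i\eta_i'$, which holds on $\mathcal Z$, we may assume that $\theta>0$. We normalize $\theta=1$, and write
\[
\ell(\eta',q')=\sum_i\lambda_i\eta_i'+\sum_{(i,j)}q'_{ij}\ln\mu_{ij},\qquad\psi(w)\Let\ell(T(w),n(w)).
\]
Then $\norm{\Phi_w^{(\kappa)}}\ge e^{\kappa\psi(w)}$ for all loops. Every word becomes a loop after adding a prefix and a suffix from a fixed finite list. So there is $c_0>0$ such that $\norm{\Phi_w^{(\kappa)}}\ge c_0e^{\kappa\psi(w)}$ for all words.

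With $y$ as in \eqref{e:cone}, define
\[
W_i(\xi)\Let\inf\bigl\{e^{-\kappa\psi(w)}\ip y{\Phi_w^{(\kappa)}\xi}:w\text{ is a word starting in mode }i\bigr\}.
\]
These functions are concave and homogeneous. By \eqref{e:cone}, they are positive on $\interior K$. Lengthening the first stay of $w$ by $t$ gives the first inequality in \eqref{e:chetaev}. Prefixing the stay $(i,t)$ to a word that starts in $j$, and letting $t\to0$, gives the second. So the $W_i$ are Chetaev-like, and \eqref{e:beta} yields $\beta\ge\ell(\eta,q)>\beta$. This contradiction proves the claim.

\textsf{Step 3: an optimal signal.} By Step 2 there are loops $w_n$ whose statistics tend to $(\eta,q)$ and which satisfy $\limsup_n(\kappa\abs{w_n})^{-1}\ln\norm{\Phi_{w_n}^{(\kappa)}}\le\beta$. Apply Lemma \ref{l:bal}, with $\delta=1/n$, to a power of $w_n$. Take the power so high that the connectors and the constant $C$ contribute at most $1/n$ per unit of time. We obtain loops $\tilde w_n$ whose statistics tend to $(\eta,q)$ and such that
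\begin{equation}\label{e:good}
\limsup_{n\to\infty}\frac{\ln\norm{\Phi_{\tilde w_n}}}{\abs{\tilde w_n}}\le\beta .
\end{equation}
Let $\sigma$ run through $\tilde w_1,\tilde w_2,\dots$ in order. Repeat each $\tilde w_n$ until the elapsed time exceeds $n$ times the sum of $1$, the duration of $\tilde w_{n+1}$, and the number of its switches. At time $t$, the unfinished loop then has duration $o(t)$ and $o(t)$ switches. Hence $\sigma$ has statistics $(\eta,q)$, and $\chi(A,\sigma)\le\beta$ by submultiplicativity.

\textsf{Step 4: formula \eqref{e:limit}.} Suppose that $\beta(\eta,q)<c$. By \eqref{e:good}, $\norm{\Phi_{\tilde w_n}}<e^{c\abs{\tilde w_n}}$ for large $n$. For each such $n$, this inequality persists for all nearby families. Periodic repetition of $\tilde w_n$, followed by $n\to\infty$, shows that the limit in \eqref{e:limit} is at most $\sum q_{ij}$.

Conversely, let $\sigma$ have finite upper frequency $\nu$ and achieve the rate $c$ for all families within distance $\eps$. One of these families is $(A_i+\eps I)_{i\in\P}$, so $\chi(A,\sigma)\le c-\eps$. A limit point $(\eta,q)$ of $(T(t)/t,n(t)/t)$ is admissible and satisfies $\sum q_{ij}\le\nu$. By Fact \ref{f:lower}, $\beta(\eta,q)\le c-\eps<c$. This gives the opposite inequality.
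\end{proof}

\begin{proof}[Proof of Proposition \ref{p:inter}]
Ratios of odd integers are dense. By Baire's theorem, there is an irrational $\omega$ such that, for infinitely many odd $m>0$, the number $m\omega$ is within $e^{-4m}$ of an odd integer. Let $J$ be the rotation of $\R^2$ by a right angle. Put $R\Let\pi\diag(0,J,\omega J)$ and $v\Let(\sqrt2,1,0,1,0)^\top$, so that
\[
\varphi(\theta)\Let v^\top e^{\theta R}v=2+\cos\pi\theta+\cos\pi\omega\theta>0 .
\]
On states $(x,y,\xi)\in\R\times\R\times\R^5$, let $A_i\Let I+B_i$, where the $B_i$ are the matrices of the systems
\[
\begin{array}{llll}
B_1:&\dot x=y,&\dot y=-8y,&\dot\xi=-8\xi+xv,\\
B_2:&\dot x=-8x,&\dot y=v^\top\xi,&\dot\xi=-8\xi,\\
B_3:&\dot x=0,&\dot y=0,&\dot\xi=R\xi .
\end{array}
\]

\textsf{Step 1: $o(t)$ switches suffice.} Both $B_1$ and $B_2$ have a simple eigenvalue $0$, and their other eigenvalues equal $-8$. The vector $(1,0,v/8)$ is a right null vector of $B_1$, and $(0,1,v/8)$ is a left null vector of $B_2$. The matrix $e^{mB_3}$ is orthogonal. Therefore
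\[
\norm{e^{mB_2}e^{mB_3}e^{mB_1}}=O\bigl(\varphi(m)+e^{-7m}\bigr).
\]
For the odd integers chosen above, $\varphi(m)=O(e^{-8m})$. So there is a sequence $m_n\to\infty$ with $\norm{e^{m_nA_2}e^{m_nA_3}e^{m_nA_1}}\le e^{-3m_n}$. Repeat the $n$-th of these cycles $nm_{n+1}$ times before passing to the next. The resulting signal has $\Nt=o(t)$ and $\chi\le-1$.

\textsf{Step 2: a lower bound for $\varphi$.} Let $Q$ be a large denominator of a continued fraction convergent of $\omega$, and put $t\Let Q-2$. Then $\abs{m\omega-p}\ge1/(2Q)$ for all integers $p$ and $0<m<Q$. For $0\le\theta\le t$, let $m\ge1$ and $p$ be odd integers nearest to $\theta$ and $\omega\theta$. Since $1-\cos\pi u\ge2u^2$ for $\abs u\le1$,
\[
\varphi(\theta)\ge2(\theta-m)^2+2(\omega\theta-p)^2\ge\frac{2(m\omega-p)^2}{1+\omega^2}\ge c_0t^{-2},
\]
where $0<c_0\le1$ depends only on $\omega$.

\textsf{Step 3: $o(t/\ln t)$ switches do not suffice.} Let $\sigma$ be any signal, and solve the system with the matrices $B_i$ from $(1,1,0)$. If $\theta(r,s)$ is the time spent in mode $3$ during $[r,s]$, then
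\begin{equation}\label{e:volterra}
v^\top\xi(s)=\int_{\{0\le r\le s:\ \sigma(r)=1\}}e^{-8(s-r-\theta(r,s))}\varphi(\theta(r,s))\,x(r)\,dr .
\end{equation}
Hence $x$ and $y$ stay positive and satisfy $\dot x\ge-8x$ and $\dot y\ge-8y$. Both are constant in mode $3$.

Consider the stays of $\sigma$ in $[0,t]$, with $t$ as in Step 2. Call a stay \emph{long} if it is in mode $1$ or $2$ and lasts at least two time units. Any other stay multiplies each of $x$ and $y$ by at least $e^{-16}$. The \emph{level} of a long stay is the value, one time unit after its start, of $x$ in mode $1$ and of $y$ in mode $2$. That variable is nondecreasing during the stay.

Suppose that two successive long stays have levels $\ell$ and $\ell'$ and are separated by $n$ other stays. Then
\[
\ell'\ge c_0t^{-2}e^{-16(n+1)}\ell .
\]
This is clear if the two modes are equal. For a passage from mode $2$ to mode $1$, integrate $\dot x=y$ over the first time unit of the second stay. For a passage from mode $1$ to mode $2$, integrate $\dot y=v^\top\xi$ over that unit, and keep in \eqref{e:volterra} only the last time unit of the first stay.

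Multiplying these bounds, and including the stays before the first and after the last long one, we get $\max\{x(t),y(t)\}\ge(c_0e^{-16}t^{-2})^{\Nt+1}$. For the family $A$ this means that
\[
\ln\norm{\Phi_\sigma(t)}\ge t-C(\Nt+1)\ln t
\]
along a sequence $t\to\infty$, with $C$ independent of $t$. A stabilizing signal therefore has $\limsup_{t\to\infty}\Nt\ln t/t\ge1/C$.
\end{proof}

\end{document}
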